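# Projected Linear Regression in the Wasserstein Space Has Nonparametric Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected linear regression, introduced by Pegoraro and Beraha, models a distribution on the real line by applying an affine map to the predictors and projecting the result onto the quantile functions. When the projection is inactive, $p$ predictors can be handled with squared Wasserstein risk $(p+1)/n$. We show that no estimator retains this rate over the full model.

For responses supported in $[0,1]$, predictors uniform on $[0,1]^p$ and unrestricted square integrable coefficients, the minimax risk has order $n^{-4/5}$ if $p=1$ and $n^{-2/(p+1)}$ if $p\ge3$. For $p=2$ it is $n^{-2/3}$ up to a factor $\log n$. If the predictors are instead uniform on a circle, the minimax risk does not tend to zero. Finally, for coefficients of norm at most one and responses with bounded conditional second moment, one uniform predictor already forces a risk of order at least $n^{-9/10}$.

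## 1. Introduction

In many regression problems the response is a probability distribution. On the real line, quantile functions identify the 2-Wasserstein space with a convex cone in $L_2([0,1])$. Linear methods are then available, but their predictions may leave the cone.

Pegoraro and Beraha (2021) address this by composing a linear model with the metric projection $\Pi$ onto the cone. In their application to wind speed forecasting (Section 8.2), the conditional mean of the response is modelled as the projection of an affine function of the predictors. With $p$ real predictors, such a model reads

$$
\mathbb E[Y\mid Z=z]=\Pi\Big(\alpha+\sum_{k=1}^p z_k\beta_k\Big),\qquad \alpha,\beta_k\in L_2([0,1]). \tag{1}
$$

Their consistency result (Section 6.2.2) assumes that the conditional mean is affine before projection. Since $\Pi$ is known and nonexpansive, one might hope to extend the accuracy of linear regression to all of (1). We determine how far such an extension can go.

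### 1.1 Previous work on distributional regression

The global Fréchet regression of Petersen and Müller (2019), applied to distributions on the line, is least squares followed by $\Pi$. It converges at the parametric rate to the projection of the population least squares fit; see also Park and Gaynanova (2026). This target can differ from the conditional mean in (1). Petersen, Liu and Divani (2021) work under assumptions that make the projection redundant at the population level, and Chen, Lin and Müller (2023) likewise assume that their linear operator produces valid distributions. Ghodrati and Panaretos (2022) find the minimax rate of a different model, whose parameter is a transport map.

Nonparametric minimax rates for conditional distributions are studied by Pic et al. (2022) and Kunkel, Trabs and Gneiting (2026). Henzi (2021) estimates conditional distributions whose integrated distribution functions are monotone in the covariate. Model (1) postulates no quantitative smoothness, and the shape constraint it implies is concavity.

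The closest rates come from bounded scalar convex regression. Up to logarithms, Han and Wellner (2016) obtain $n^{-4/(p+4)}$ on polytopes and, because of the boundary, $n^{-2/(p+1)}$ on smooth convex domains. In our problem the second rate occurs on the cube, and comes from the interaction between the predictors and the quantile level. We know of no earlier minimax analysis of (1) that allows the projection to be active.

### 1.2 Our contribution and outline

Our main result is the minimax rate of (1) for responses supported in $[0,1]$, uniform predictors on the cube and unrestricted coefficients. It is exact up to constants for every $p\ne2$. Two further lower bounds concern a curved design and bounded coefficients.

The lower and upper bounds each require a new argument. For the lower bound, approximating a nonparametric family by members of (1) is not enough, because the exact positions of the jumps of a response can reveal the parameters. We hide this information by randomizing those positions. For the upper bound, we prove that large noise and large curvature cannot often occur together.

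Section 2 collects preliminaries and Section 3 states the main results. Section 4 describes the lower bound construction, and Section 5 the estimator. Section 6 discusses limitations. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Wasserstein metric and metric projection

Let $H=L_2([0,1])$, with norm $\|\cdot\|$. Let $X\subset H$ be the closed convex cone of nondecreasing functions, and let $X_1\subset X$ consist of those with values in $[0,1]$. We identify a distribution with its quantile function. The 2-Wasserstein distance is then the distance in $H$, and conditional Wasserstein means are conditional expectations.

The symbol $\Pi$ always denotes the projection onto the whole cone $X$. We use its classical description (Natile and Savaré, 2009, Theorem 3.1): for every $f\in H$,

$$
t\mapsto\int_0^t\Pi f\quad\text{is the greatest convex minorant of}\quad t\mapsto\int_0^t f. \tag{2}
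$$

### 2.2 The regression model

Let $\nu$ be a known probability measure with compact support $\Omega\subset\mathbb R^p$. We observe $n$ independent copies of $(Z,Y)$ and assume:

- **(A1)** $Z$ has law $\nu$.
- **(A2)** $Y\in X_1$ almost surely.
- **(A3)** $m(z)=\mathbb E[Y\mid Z=z]$ has the form (1).

Write $\|m\|_\nu^2=\int\|m(z)\|^2\,d\nu(z)$. The minimax risk is

$$
R_n(\nu)=\inf_{\widehat m}\ \sup\ \mathbb E\|\widehat m-m\|_\nu^2,
$$

where the supremum is over all laws satisfying (A1)–(A3). Unless stated otherwise, $c$ and $C$ are positive constants depending only on $p$.

**Remark 1.** This setting includes distribution on distribution regression. Suppose the predictor has quantile function $F_z^-=\phi_0+\sum_k z_k\phi_k$, with $\phi_1,\dots,\phi_p$ linearly independent. By taking a dual basis, the maps
$$z\mapsto\alpha+\int_0^1\beta(\cdot,s)F_z^-(s)\,ds,\qquad \alpha\in H,\quad\beta\in L_2([0,1]^2),$$
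are exactly the affine maps into $H$. For example, $z\in[0,1]^p$ may list increments of monotone B-spline coefficients. A point $z$ on the unit circle may index the predictor $\mathcal N(z_1,(2+z_2)^2)$.

## 3. Minimax Rates for the Projected Model

### 3.1 Main results

Set

$$
s_p=\min\Big\{\frac4{p+4},\frac2{p+1}\Big\},\qquad
\rho_n=\begin{cases}n^{-s_p},&p\ne2,\\ n^{-2/3}\log(en),&p=2.\end{cases}
$$

**Theorem 1.** *If $\nu$ is uniform on $[0,1]^p$, then for all $n\ge2$,*
$$c\,n^{-s_p}\le R_n(\nu)\le C\rho_n.$$

The upper bound uses only the following consequence of the model.

**Lemma 1.** *If $m$ has the form (1), then it is continuous, the function $G(t,z)=\int_0^t m(z)(s)\,ds$ is concave in $z$ for every $t$, and $G(1,\cdot)$ is affine.*

Concavity gives no control on a circle, and uniform estimation then becomes impossible.

**Theorem 2.** *If $\nu$ is uniform on the unit circle of $\mathbb R^2$, then $R_n(\nu)\ge1/512$ for every $n\ge1$.*

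The constructions behind these lower bounds use large coefficients. Under a moment assumption on the response, bounding the coefficients does not restore the parametric rate.

**Theorem 3.** *Let $p=1$ and let $\nu$ be uniform on $[0,1]$. Replace (A2) by the conditions $Y\in X$ and $\mathbb E[\|Y\|^2\mid Z]\le1$, and require $\|\alpha\|^2+\|\beta_1\|^2\le1$ in (A3). The minimax risk over this class is at least $c\,n^{-9/10}$.*

### 3.2 Comparison with linear regression

Suppose that $m$ is affine, and let $\omega$ range over an orthonormal basis of the affine functions in $L_2(\nu)$. The estimator
$$\widehat m(z)=\sum_\omega\omega(z)\,\frac1n\sum_{i=1}^n\omega(Z_i)Y_i$$
is unbiased. Its risk is at most $(p+1)/n$ in each of the three settings above. Thus the slower rates are entirely due to the projection.

Moreover, projecting a least squares fit does not estimate the rest of the model.

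**Proposition 1.** *Let $f$ be affine with $\mathbb Ef(Z)=\mathbb EY$. If $\Pi f(Z)=\mathbb E[Y\mid Z]$ almost surely, then $f(Z)\in X$ almost surely.*

When $Z$ has nonsingular covariance, least squares with an intercept converges to an affine $f$ with $\mathbb Ef(Z)=\mathbb EY$. Its projection is therefore consistent for $m$ exactly when $m$ is affine $\nu$-almost everywhere.

## 4. Constructing Difficult Regression Problems

### 4.1 Node systems

**Definition 1.** A *node system* is a finite family of pairs $(\tau_a,\ell_a)$, with distinct $\tau_a\in[0,1]$ and affine $\ell_a:\mathbb R^p\to\mathbb R$. It contains the end nodes $(0,0)$ and $(1,1/2)$, and satisfies
$$\ell_a(z)\ge\max\{0,\tau_a-1/2\},\qquad z\in\Omega.$$
Its *affine map* $f(z)\in H$ is the derivative of the piecewise linear function taking the value $\ell_a(z)$ at $\tau_a$.

**Lemma 2.** *Given a node system, let $U$ be uniform on $(0,1)$ and independent of $Z$. Let $T$ be the position $\tau_a$ of the node maximizing $U\tau_a-\ell_a(Z)$. Then $Y=\mathbf 1_{[T,1]}$ satisfies $\mathbb E[Y\mid Z]=\Pi f(Z)$.*

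Several nodes at almost the same position act like the minimum of their affine functions. This lets us imitate concave functions.

### 4.2 Hiding the nodes

**Definition 2.** Fix $L\ge2$ and put $t_j=j/L$. A *profile* is a sequence $g=(g_0,\dots,g_L)$ in $C^2(\mathbb R^p)$ such that:

1. $g_0=0$ and $g_L=1/2$;
2. for some $\kappa>0$, $\nabla^2g_j\preceq-\kappa\,\mathrm{Id}$ whenever $0<j<L$;
3. the functions $q_j=L(g_j-g_{j-1})$ satisfy $0\le q_1\le\dots\le q_L\le1$ on $\Omega$.

Let $m_g(z)$ equal $q_j(z)$ on $(t_{j-1},t_j)$. With $q_0=0$ and $q_{L+1}=1$, let $P_g$ be the law of $(Z,K)$, where $Z\sim\nu$ and
$$\mathbb P(K=j\mid Z=z)=\pi_j(z):=q_{j+1}(z)-q_j(z),\qquad 0\le j\le L.$$

The map $m_g$ need not satisfy (1). Nevertheless, lower bounds for profiles pass to the exact model without loss.

**Proposition 2.** *Suppose that $\nu$ gives zero mass to every affine hyperplane. For every finite set $\mathcal G$ of profiles with the same $L$,*
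$$
R_n(\nu)\ge\inf_{\widetilde m}\frac1{|\mathcal G|}\sum_{g\in\mathcal G}\mathbb E_{P_g^{\otimes n}}\|\widetilde m-m_g\|_\nu^2,
$$
*where the infimum includes randomized estimators.*

## 5. An Estimator for the Projected Model

In this section $Z$ is uniform on $[0,1]^p$ and (A2) holds. We temporarily assume that the shape constraint extends beyond the design:

- **(S)** $m:[-3,4]^p\to X_1$ is continuous, each $G(t,\cdot)$ is concave, and $G(1,\cdot)$ is affine.

The proof of Theorem 1 removes the need for this extension.

### 5.1 Wavelet representation

For a dyadic interval $I\subset[0,1]$, let $D_I(q)$ be the average of $q$ on the right half of $I$ minus its average on the left half. Parseval's identity for the Haar basis is
$$\|q\|^2=\Big(\int_0^1q\Big)^2+\frac14\sum_I|I|\,D_I(q)^2. \tag{3}$$
For $q\in X_1$ and every dyadic $h$,
$$D_I(q)\ge0,\qquad \sum_{|I|=h}D_I(q)\le1. \tag{4}$$

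In the predictor we use piecewise affine wavelets, as in Alpert (1993). For a dyadic cube $J$ of side $r$, consider the functions supported on $J$ that are affine on each child of $J$ and orthogonal to all affine functions. Let $\mathcal W_J$ be an orthonormal basis of this space. It has at most $C$ elements, each bounded by $Cr^{-p/2}$, and we say that they have *scale* $r$. Adding $p+1$ orthonormal affine functions, assigned scale $2$, gives an orthonormal basis of $L_2([0,1]^p)$.

For $|I|=h$ and $J$ of side $r$, define
$$
\theta_{I,\omega}=\mathbb E[D_I(Y)\omega(Z)],\qquad
v_{I,J}=h+r^{-p}\,\mathbb E[D_I(Y)\mathbf 1_J(Z)].
$$
For $\omega\in\mathcal W_J$, the variance of $D_I(Y)\omega(Z)$ is at most $Cv_{I,J}$. Part (b) below controls the coefficients and these variances jointly.

**Proposition 3.** *Assume (S), and let $h,r\le1$ be dyadic.*

*(a) If $P_r$ projects onto the functions that are affine on each dyadic cube of side $r$, then $\|m-P_rm\|_\nu^2\le Cr^2$.*

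*(b) Summing over intervals of length $h$ and cubes of side $r$,*
$$\sum_{I,J}\sum_{\omega\in\mathcal W_J}|\theta_{I,\omega}|\,v_{I,J}\le C\,h^{-1}r^{2-p/2}.$$

The proof uses a discrete form of the classical fact that $2\times2$ minors of a Hessian are divergences. This mechanism is related to compensated integrability (Serre, 2018).

### 5.2 Empirical coefficients and thresholding

Let $\widehat\theta_{I,\omega}$ and $\widehat v_{I,J}$ be obtained by replacing expectations with sample means. Put
$$h_*=n^{-1/(p+1)},\qquad r_h=\max\{h_*,(h^3/n)^{1/(p+4)}\}.$$
For $|I|=h$ and $\omega$ of scale $r$, set

$$
\widetilde\theta_{I,\omega}=
\begin{cases}
\widehat\theta_{I,\omega},&r\ge r_h,\\
\operatorname{sign}(\widehat\theta_{I,\omega})\,(|\widehat\theta_{I,\omega}|-\lambda)_+,&h_*\le r<r_h,\\
0,&r<h_*,
\end{cases}
\qquad
\lambda=\Big(\frac{r_h}r\Big)^{1/4}\sqrt{\frac{\widehat v_{I,J}}n},
$$

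where $\omega\in\mathcal W_J$ in the middle case. Estimate the affine function $G(1,\cdot)$ as in Section 3.2. These coefficients define $\widehat m$ through the Haar expansion. Only finitely many are thresholded, since $r_h>h_*$ requires $h>h_*$.

Level-dependent and variance-dependent thresholds are established tools; see Delyon and Juditsky (1996) and Reynaud-Bouret and Rivoirard (2010).

**Proposition 4.** *Under (A2) and (S), $\mathbb E\|\widehat m-m\|_\nu^2\le C\rho_n$ for every $n\ge1$.*

## 6. Discussion

Applied to an estimate of a linear model, the metric projection can only reduce the error. Placed inside the model, it creates a nonparametric problem. Our lower bounds hold for every estimator, so no choice of spline basis or penalty avoids them. They do not conflict with the consistency result of Pegoraro and Beraha, which concerns the linear submodel.

Several questions remain open. Theorem 1 leaves a logarithmic gap at $p=2$, and we do not claim that the exponent in Theorem 3 is sharp. We have not determined the rate when the coefficients and the support of the responses are both bounded. Finally, all our lower bounds are worst-case statements: the difficult laws depend on $n$ and have discrete responses.

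## Appendix A. Proofs

We use the following form of Assouad's lemma (see Tsybakov, 2009, Section 2.7). Write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Lemma 3.** *Let $P_\sigma$, $\sigma\in\{-1,1\}^N$, be laws with targets $m_\sigma$. Suppose that $m_\sigma=m_0+\sum_k\sigma_ke_k$ on a set $\Omega_0\subset\Omega$, where the $e_k$ vanish outside $\Omega_0$ and are nonzero and orthogonal in $L_2(\nu;H)$. Suppose also that $\mathsf H^2(P_\sigma,P_{\sigma'})\le1/(4n)$ whenever $\sigma,\sigma'$ differ in one coordinate. Then every possibly randomized estimator based on $n$ observations has average risk at least $\frac14\sum_k\|e_k\|_\nu^2$.*

*Proof.* Put $\widehat\sigma_k=\langle\widehat m-m_0,e_k\rangle_\nu/\|e_k\|_\nu^2$. By Bessel's inequality, the loss is at least $\sum_k\|e_k\|_\nu^2(\widehat\sigma_k-\sigma_k)^2$. Neighbouring product laws have total variation distance at most $(n\mathsf H^2)^{1/2}\le1/2$. Hence the sign of $\widehat\sigma_k$ is wrong with average probability at least $1/4$. ∎

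### *Proof of* Lemma 1 and Proposition 1

Let $f$ be affine and put $F(t,z)=\int_0^tf(z)$. The map $\Pi f$ is continuous because $\Pi$ is nonexpansive. By (2), its primitive is
$$G(t,z)=\inf\{wF(a,z)+(1-w)F(b,z):\ a,b,w\in[0,1],\ wa+(1-w)b=t\}.$$
This is an infimum of affine functions of $z$, and $G(1,z)=F(1,z)$. Lemma 1 follows.

In Proposition 1 we have $F(t,Z)\ge G(t,Z)$, and both sides have expectation $\int_0^t\mathbb EY$. They therefore agree almost surely at all rational $t$, and by continuity at all $t$. Thus $f(Z)=\Pi f(Z)$. ∎

### *Proof of* Lemma 2

Fix $z$, and let $G$ be the greatest convex minorant of the interpolating function. It is piecewise linear, and its vertices are nodes. The convex function $\max\{0,t-1/2\}$ lies below $G$ and agrees with it at $0$ and $1$. So all slopes of $G$ lie in $[0,1]$.

Unless $u$ is one of these slopes, $ut-G(t)$ has a unique maximizer, which is also the position of the unique maximizing node. If $t$ is not a vertex, this maximizer lies to the left of $t$ exactly when $u<G'(t)$. Therefore $\mathbb P(T\le t\mid Z=z)=G'(t)$ for almost every $t$, and (2) concludes the proof. ∎

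### *Proof of* Proposition 2

Fix $\varepsilon>0$. We will choose $\delta$ and then $\eta$ small. Since $\mathcal G$ is finite, the same choices will work for every $g\in\mathcal G$.

Take independent copies $(U_i,Z_i)$ of the pair in Lemma 2. A sample from $P_g$ is obtained by letting $K_i$ maximize $U_it_j-g_j(Z_i)$ over $j$. This maximizer is almost surely unique.

*Step 1: different observations select different nodes.* Let $\Lambda\subset\Omega$ be a finite $\delta$-net. For $0<j<L$ and $y\in\Lambda$, let $\ell_{j,y}$ be the tangent affine function of $g_j$ at $y$. For some $M$ depending on $g$,
$$\tfrac\kappa2|z-y|^2\le\ell_{j,y}(z)-g_j(z)\le M|z-y|^2,\qquad z\in\Omega. \tag{5}$$
Give the interior label $(j,y)$ the score $U_it_j-\ell_{j,y}(Z_i)$. Give the end labels $j=0$ and $j=L$ the scores $0$ and $U_i-1/2$. Let $A_i$ be the label with the highest score. It is almost surely unique: a tie between different $j$ determines $U_i$, and a tie with the same $j$ puts $Z_i$ on a hyperplane.

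If $K_i$ wins its own maximization by more than $M\delta^2$, then (5) shows that $A_i$ has index $j=K_i$. If $A_i=(j,y)$ is interior, (5) also gives $|Z_i-y|^2\le2M\delta^2/\kappa$. The $Z_i$ are almost surely distinct. Thus, for small $\delta$, with probability at least $1-\varepsilon$, each $A_i$ has index $K_i$ and no interior label is selected twice.

Now choose $0<\eta<\min\{\varepsilon,1/L\}$ so small that, with probability at least $1-2\varepsilon$, these properties hold and each $A_i$ wins by more than $\eta$. Call this event $E$. It depends only on the $(U_i,Z_i)$.

*Step 2: random positions.* Draw independent variables $V_{j,y}$, uniform on $(0,1)$ and independent of the $(U_i,Z_i)$. Place $\ell_{j,y}$ at $t_j-\eta V_{j,y}$, and add the end nodes. For almost every $V$ this is a node system, because on $\Omega$
$$\ell_{j,y}\ge g_j\ge\max\{0,t_j-1/2\}.$$
For each such $V$, Lemma 2 gives a law satisfying (A1)–(A3). Denote its regression function by $m_{g,V}$ and its observations by $(Z_i,T_i)$.

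Moving the nodes lowers each score by at most $\eta$, so on $E$ the winning labels are still the $A_i$. Conditionally on any outcome of the $(U_i,Z_i)$ in $E$, the selected $V_{j,y}$ are independent uniforms. Consequently, after averaging over $V$, the law of the sample is within $2\varepsilon$ in total variation of the law of
$$\big(Z_i,\ t_{K_i}-\eta V_i'\,\mathbf 1_{\{0<K_i<L\}}\big)_{i\le n}, \tag{6}$$
where the $V_i'$ are fresh independent uniforms. The sample (6) can be generated from $(Z_i,K_i)_{i\le n}$ without knowing $g$.

*Step 3: comparison of risks.* We have $m_g(Z_1)=\mathbb E[\mathbf 1_{[t_{K_1},1]}\mid Z_1]$. For each fixed $V$, Jensen's inequality gives
$$\|m_{g,V}-m_g\|_\nu^2\le\mathbb E|T_1-t_{K_1}|\le\eta+2\varepsilon\le3\varepsilon.$$
Projecting onto $X_1$ cannot increase the loss, so consider an estimator with values in $X_1$. Its loss is at most one, and replacing $m_{g,V}$ by $m_g$ changes the loss by at most $2\sqrt{3\varepsilon}$.

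Its maximal risk dominates its risk averaged over $g$ and $V$. By Step 2, that average is at least the infimum in the proposition minus $2\varepsilon+2\sqrt{3\varepsilon}$. Let $\varepsilon\to0$. ∎

### *Proof of* the lower bound in Theorem 1

Fix a nonzero smooth $\phi$, compactly supported in $(0,1)^p$, with $|\phi|\le1$ and $\|\nabla^2\phi\|_{\rm op}\le1$. Let $L\ge2$ be a power of two, and let $1/r\ge L$ be an integer. Partition the cube into cubes $J$ of side $r$ with lower corners $z_J$. Put
$$\phi_J(z)=\phi\Big(\frac{z-z_J}r\Big),\qquad w(z)=\frac{1+|z|^2/p}8,\qquad\gamma=\frac1{128p}.$$
Let $\mathcal O$ be the set of odd $j$ with $t_j\in[1/4,3/4]$, so that $|\mathcal O|\ge L/4$. For signs $\sigma_{j,J}$, define
$$g_j(z)=\frac{t_j}2-t_j(1-t_j)w(z)+\mathbf 1_{\{j\in\mathcal O\}}\,\gamma r^2\sum_J\sigma_{j,J}\phi_J(z).$$

We check that this is a profile. Without the last term, the Hessian is $-t_j(1-t_j)\mathrm{Id}/(4p)$. For $j\in\mathcal O$ we have $t_j(1-t_j)/(4p)\ge3/(64p)>\gamma$, so strong concavity survives the perturbation.

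On the cube, $1/8\le w\le1/4$. The unperturbed probabilities satisfy $\pi_0,\pi_L\ge1/4$, and $\pi_j=2w/L\ge1/(4L)$ for $0<j<L$. The perturbation changes each by at most $2L\gamma r^2\le1/(8L)$. Hence all $\pi_j\ge1/(8L)$.

Flipping $\sigma_{j,J}$ changes three probabilities, only for $z\in J$, and each by at most $4L\gamma r^2$. Thus
$$\mathsf H^2\le3r^p(4L\gamma r^2)^2\cdot8L=384\gamma^2L^3r^{p+4}.$$
This is at most $1/(4n)$ whenever $nL^3r^{p+4}\le8$.

The coefficient of $\sigma_{j,J}$ in $m_g$ is
$$e_{j,J}(z)=\gamma Lr^2\phi_J(z)\big(\mathbf 1_{(t_{j-1},t_j)}-\mathbf 1_{(t_j,t_{j+1})}\big).$$
These functions have disjoint supports, and their squared norms sum to at least $cL^2r^4$. Proposition 2 and Lemma 3 give
$$R_n(\nu)\ge cL^2r^4\qquad\text{if } nL^3r^{p+4}\le8.$$
Taking $L=2$ and $1/r=\lceil n^{1/(p+4)}\rceil$ yields $cn^{-4/(p+4)}$. Taking $L=1/r$ to be the smallest power of two that is at least $n^{1/(p+1)}$ yields $cn^{-2/(p+1)}$. ∎

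### *Proof of* Theorem 2

Divide the circle into $N=8n$ equal arcs. Choose smooth functions $\phi_k:\mathbb R^2\to[0,1/16]$ with disjoint compact supports. Require that, on the circle, $\phi_k$ vanishes outside the $k$th arc and equals $1/16$ on half of it. Take $L=2$ and
$$g_1(z)=\frac18+\sum_k\sigma_k\phi_k(z)-M(|z|^2-1).$$
For large $M$ this function is strongly concave. On the circle its values lie in $[1/16,3/16]$, so it defines a profile with $q_1=2g_1$ and $q_2=1-2g_1$.

Flipping one sign changes the conditional law on only one arc. Hence $\mathsf H^2\le2/N=1/(4n)$. The coefficients $e_k$ have disjoint supports, and $\|e_k\|_\nu^2=4\int\phi_k^2\,d\nu\ge1/(128N)$. Proposition 2 and Lemma 3 give $R_n(\nu)\ge1/512$. ∎

### *Proof of* Theorem 3

Let $N\ge4$ be even, $r=1/N$ and $z_k=kr$. Let $g_\sigma$ be piecewise linear, with
$$g_\sigma(z_k)=\frac18-\frac{z_k^2}{32}+\frac{r^2}{64}\,\sigma_k\mathbf 1_{\{k\text{ odd}\}},\qquad0\le k\le N.$$
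Its values lie in $[0.09,0.13]$. At each interior $z_k$, its slope decreases by some $d_k\in[r/32,3r/32]$.

For $1\le k\le N$, let $\ell_k$ be the affine function agreeing with $g_\sigma$ on $[z_{k-1},z_k]$, and place it at $\tau_k=1/2-kr^6$. Since $\ell_k\ge g_\sigma>0$, adding the end nodes gives a node system. Denote its affine map by $f_\sigma$.

We have $\ell_k-\ell_{k+1}=d_k(z-z_k)$. Thus the two coefficients of $f_\sigma$ are bounded by $r^{-5}$ on $(\tau_N,\tau_1)$, an interval of length at most $r^5$, and by a constant elsewhere. Their squared norms sum to at most $C_0r^{-5}$, for some $C_0\ge1$.

For $U=u$, the score of node $k+1$ exceeds that of node $k$ exactly when $z>z_k+ur^6/d_k$. The shift $ur^6/d_k$ lies between $0$ and $32r^5\le r/8$. Consequently, on
$$\Omega_k=(z_{k-1}+32r^5,\ z_k),$$
the best interior node is $k$, whatever $u$ and $\sigma$. Between $\Omega_k$ and $\Omega_{k+1}$ it is $k$ or $k+1$, and to the left of $\Omega_1$ it is $1$.

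For $z\in\Omega_k$, the function $\Pi f_\sigma(z)$ therefore takes the two values
$$\frac{g_\sigma(z)}{\tau_k}\ \text{ on }(0,\tau_k),\qquad\frac{1/2-g_\sigma(z)}{1-\tau_k}\ \text{ on }(\tau_k,1). \tag{7}$$
There $T$ takes the values $0,\tau_k,1$, each with probability at least $1/8$.

Flipping $\sigma_k$ changes only $\ell_k$ and $\ell_{k+1}$. On $\Omega_k\cup\Omega_{k+1}$, the three probabilities change by at most $Cr^2$. Elsewhere the conditional law changes only on a set of length at most $96r^5$. The two laws of $(Z,T)$ thus satisfy $\mathsf H^2\le Cr^5$.

On $\Omega_0=\bigcup_k\Omega_k$, formula (7) is affine in $\sigma$. Its $N/2$ coefficients have disjoint supports and squared norms at least $cr^5$.

Put $a=(r^5/C_0)^{1/2}$. Independently of $(Z,T)$, let $Y=a^{-1}\mathbf 1_{[T,1]}$ with probability $a^2$, and let $Y=0$ otherwise. Then $\mathbb E[\|Y\|^2\mid Z]\le1$ and $\mathbb E[Y\mid Z]=\Pi(af_\sigma(Z))$, so this law belongs to the class. By joint convexity of $\mathsf H^2$, neighbouring laws satisfy $\mathsf H^2\le Ca^2r^5\le Cr^{10}$.

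Choose $r$ of order $n^{-1/10}$ so that this is at most $1/(4n)$. Lemma 3 gives risk at least $ca^2r^4\ge c'n^{-9/10}$. ∎

### *Proof of* Proposition 3

Mollification in $z$ preserves (S) on a slightly smaller cube and converges uniformly there. Both assertions pass to such limits. We may therefore assume that $m$ is smooth on a neighbourhood of $[-2,3]^p$.

Extend $m(z)(t)$ by $0$ for $t<0$ and by $1$ for $t>1$, and extend $G$ accordingly. For $L\ge2$ and $i\in\mathbb Z$, put
$$g_i=G(i/L,\cdot),\qquad q_i=L(g_i-g_{i-1}),\qquad b_i=-\Delta g_i,$$
where $\Delta$ is the Laplacian in $z$. Then
$$0\le q_i\le q_{i+1}\le1,\qquad b_i\ge0,\qquad b_{-1}=b_{L+1}=0. \tag{8}$$
Since $b_{i-1}-b_i=\Delta q_i/L$, summation by parts gives
$$\sum_{i=0}^L(q_{i+1}-q_i)b_i+\frac1L\sum_{i=0}^{L+1}|\nabla q_i|^2=\frac1{2L}\sum_{i=0}^{L+1}\Delta(q_i^2).$$
Fix a smooth $\zeta\ge0$, compactly supported in $(-1,2)^p$ and equal to one on the unit cube. Integrate the identity against $\zeta$, and move the Laplacian on the right onto $\zeta$. All terms on the left are nonnegative, so
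$$\int_{[0,1]^p}\Big(\sum_{i=0}^L(q_{i+1}-q_i)b_i+\frac1L\sum_{i=0}^{L+1}|\nabla q_i|^2\Big)\le\int|\Delta\zeta|\le C. \tag{9}$$
This argument applies to any smooth sequence $(g_i)$ satisfying (8) on $[-1,2]^p$.

*Part (a).* Let $m_L(z)$ equal $q_i(z)$ on $((i-1)/L,i/L)$. Poincaré's inequality on each cube of side $r$, together with (9), gives $\|m_L-P_rm_L\|_\nu^2\le Cr^2$. Let $L\to\infty$.

*Part (b).* Take $L=2/h$. If $I$ has midpoint $i/L$, then
$$D_I(m)=q_{i+1}-q_i=L(g_{i+1}-2g_i+g_{i-1}).$$
Write $b_I=b_{i-1}+b_i+b_{i+1}$. For a smooth concave $g$, two applications of the $L_1$ Poincaré inequality give
$$\inf_{\ell\text{ affine}}\int_J|g-\ell|\le Cr^2\int_J\|\nabla^2g\|_{\rm op}\le Cr^2\int_J(-\Delta g).$$
Each $\omega\in\mathcal W_J$ annihilates affine functions, so $|\theta_{I,\omega}|\le Ch^{-1}r^{2-p/2}\int_Jb_I$. It remains to show that
$$\sum_{I,J}\Big(h+r^{-p}\int_JD_I(m)\Big)\int_Jb_I\le C. \tag{10}$$

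For $0\le i\le L$ we have $\int_{[0,1]^p}b_i\le-\int g_i\Delta\zeta\le C$. There are $1/h$ intervals, so the terms containing $h$ sum to at most $C$.

For the other terms, let $\bar g_i(z)$ be the average of $(g_{i-1}+g_i+g_{i+1})/3$ over $z+[-r,r]^p$. The associated $\bar q_i$ and $\bar b_i$ satisfy (8), because $g_i$ is affine for $i\le0$ and for $i\ge L$. If $z\in J$, the averaging window contains $J$. By nonnegativity,
$$\bar q_{i+1}(z)-\bar q_i(z)\ge cr^{-p}\int_JD_I(m),\qquad\bar b_i(z)\ge cr^{-p}\int_Jb_I.$$
Multiply these inequalities, integrate over $J$, and sum over $I$ and $J$. Inequality (9) for $(\bar g_i)$ then gives (10). ∎

### *Proof of* Proposition 4

The estimate of $G(1,\cdot)$ contributes at most $(p+1)/n$. By (3), the remaining risk is
$$\frac14\sum_{I,\omega}|I|\,\mathbb E(\widetilde\theta_{I,\omega}-\theta_{I,\omega})^2.$$

*Discarded coefficients.* By Proposition 3(a), the scales $r<h_*$ contribute at most $Ch_*^2\le C\rho_n$.

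*Unthresholded coefficients.* By (4), $\sum_{|I|=h}\operatorname{Var}(\widehat\theta_{I,\omega})\le1/n$ for each $\omega$. At most $Cr_h^{-p}$ basis functions have scale at least $r_h$. Thus level $h$ contributes at most $CV_h$, where
$$V_h=\frac h{nr_h^p}=\begin{cases}hh_*,&h\le h_*,\\ h_*^2\,(h/h_*)^{(4-2p)/(p+4)},&h>h_*.\end{cases}$$
The levels $h\le h_*$ sum to at most $2h_*^2$. The other levels form a geometric series. Its sum is at most $Cn^{-4/5}$ if $p=1$, and at most $Ch_*^2$ if $p\ge3$. If $p=2$, it has at most $C\log(en)$ terms, all equal to $n^{-2/3}$. Hence
$$\sum_hV_h\le C\rho_n. \tag{11}$$

*Thresholded coefficients.* Fix one such coefficient and drop its indices. Put
$$\xi=\widehat\theta-\theta,\qquad u=r_h/r,\qquad\mu=nr^pv,\qquad k=4p+6.$$
Since $h,r\ge h_*$, we have $\mu\ge nr^ph\ge1$.

Soft thresholding is 1-Lipschitz, and its error is at most $\min\{|\theta|,2\lambda\}$ when $|\xi|\le\lambda$. Therefore $|\widetilde\theta-\theta|\le\min\{|\theta|,2\lambda\}+(|\xi|-\lambda)_+$, and
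$$(\widetilde\theta-\theta)^2\le4|\theta|\lambda+2|\xi|^k\lambda^{2-k}. \tag{12}$$

The variable $\xi$ is the mean of $n$ independent copies of a centred variable $W$ with $|W|\le Cr^{-p/2}$ and $\mathbb EW^2\le Cv$. Rosenthal's inequality and $\mu\ge1$ give
$$\mathbb E|\xi|^{2k}\le Cn^{-2k}\big\{(n\mathbb EW^2)^k+n\mathbb E|W|^{2k}\big\}\le C(v/n)^k.$$

Next, $nr^p(\widehat v-h)$ is a sum of independent $[0,1]$-valued variables, with mean at most $\mu$. Chernoff's bound gives $\mathbb P(\widehat v\le v/2)\le e^{-\mu/8}$. Also $v/\widehat v\le v/h\le\mu$. It follows that
$$\mathbb E(v/\widehat v)^{k-2}\le2^{k-2}+\mu^{k-2}e^{-\mu/8}\le C.$$
Apply Jensen's inequality to the first term of (12) and the Cauchy–Schwarz inequality to the second. This gives
$$\mathbb E(\widetilde\theta-\theta)^2\le C\Big(u^{1/4}|\theta|\sqrt{v/n}+u^{-p-1}\,v/n\Big).$$

Now sum at fixed $h$ and $r$. Since $v\ge h$, Proposition 3(b) gives $\sum|\theta|\sqrt v\le Ch^{-3/2}r^{2-p/2}$. By (4), $\sum v\le Cr^{-p}$. Using $r_h^{p+4}=h^3/n$, we obtain
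$$h\sum\mathbb E(\widetilde\theta-\theta)^2\le CV_h\big(u^{p/2-7/4}+u^{-1}\big).$$

If $p\le3$, both exponents are negative. The sum over dyadic $r<r_h$ is then at most $CV_h$, and (11) applies. If $p\ge4$, the sum over $h_*\le r<r_h$ is at most
$$CV_h(r_h/h_*)^{p/2-7/4}=Ch_*^2\,(h/h_*)^{-\frac{2p+5}{4(p+4)}}.$$
Summing over dyadic $h>h_*$ gives at most $Ch_*^2$. ∎

### *Proof of* the upper bound in Theorem 1

We use a dyadic decomposition towards the boundary, as Guntuboyina and Sen (2013) do for convex functions. For each $l\ge1$, divide $[2^{-l-1},2^{-l}]$ and its reflection about $1/2$ into three equal parts. Each part is at distance at least three times its length from $\{0,1\}$. Products of these parts partition the cube, up to a null set, into boxes $B$ whose volumes satisfy
$$\sum_B|B|^{1-s_p}<\infty.$$

By (A2) and continuity, $m$ takes values in $X_1$ on the whole cube. After an affine change of variables sending $B$ to $[0,1]^p$, Lemma 1 gives (S). Conditionally on their number $N_B$, the observations falling in $B$ are independent with uniform predictors. Apply Proposition 4 to them, and use the estimate zero if $N_B=0$.

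Since $N_B$ is binomial, $\mathbb E(1+N_B)^{-1}\le(n|B|)^{-1}$. As $s_p<1$, Jensen's inequality gives $\mathbb E(1+N_B)^{-s_p}\le(n|B|)^{-s_p}$. Box $B$ therefore contributes at most $C\rho_n|B|^{1-s_p}$ to the risk, and summing over the boxes proves the bound. A final projection onto $X_1$ makes the estimate distribution-valued without increasing its loss. ∎

## References

- Alpert, B. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* 24.
- Chen, Y., Lin, Z. and Müller, H.-G. (2023). Wasserstein regression. *J. Amer. Statist. Assoc.* 118.
- Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* 3.
- Ghodrati, L. and Panaretos, V. M. (2022). Minimax rate for optimal transport regression between distributions. arXiv:2206.01447.
- Guntuboyina, A. and Sen, B. (2013). Covering numbers for convex functions. *IEEE Trans. Inform. Theory* 59.
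- Han, Q. and Wellner, J. A. (2016). Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844.
- Henzi, A. (2021). Consistent estimation of distribution functions under increasing concave and convex stochastic ordering. arXiv:2105.03101.
- Kunkel, L., Trabs, M. and Gneiting, T. (2026). Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385.
- Natile, L. and Savaré, G. (2009). A Wasserstein approach to the one-dimensional sticky particle system. *SIAM J. Math. Anal.* 41.
- Park, J. and Gaynanova, I. (2026). Fréchet regression of multivariate distributions with nonparanormal transport. arXiv:2603.07014.
- Pegoraro, M. and Beraha, M. (2021). Projected statistical methods for distributional data on the real line with the Wasserstein metric. arXiv:2101.09039.
- Petersen, A., Liu, X. and Divani, A. A. (2021). Wasserstein $F$-tests and confidence bands for the Fréchet regression of density response curves. *Ann. Statist.* 49.
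- Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* 47.
- Pic, R., Dombry, C., Naveau, P. and Taillardat, M. (2022). Distributional regression and its evaluation with the CRPS: bounds and convergence of the minimax risk. arXiv:2205.04360.
- Reynaud-Bouret, P. and Rivoirard, V. (2010). Near optimal thresholding estimation of a Poisson intensity on the real line. *Electron. J. Stat.* 4.
- Serre, D. (2018). Divergence-free positive symmetric tensors and fluid dynamics. *Ann. Inst. H. Poincaré C* 35.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
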